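# On random tours that preserve the slack of every subtour elimination inequality up to a constant factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Formulations of the traveling salesman problem with precedence variables exploit the idea that a node set whose cut inequality is nearly tight should nearly always be visited consecutively. We show that, in the absence of precedence constraints, the degree equations and cut inequalities already guarantee this up to a constant factor. For every point of the subtour relaxation there is a random tour of the complete graph in which each node set of slack $\sigma$ is consecutive with probability at least $1-4\sigma$. Hence every connected weighted undirected graph has a random cyclic order in which each cut of weight $1+\varepsilon$ times the minimum is an interval with probability at least $1-4\varepsilon$. The constant 4 cannot be replaced by a constant smaller than 2.

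A second random tour has expected slack at most $28\sigma$ on every set, and expected cost at most four times that of the given point under every symmetric metric. This yields a deterministic 28-approximation for the symmetric metric problem with penalties on overlapping clusters, and in particular for minimizing the weighted number of gaps in a 0/1 matrix.

**Keywords** Traveling Salesman Problem, Precedence Variables, Near-Minimum Cuts, Randomized Rounding, Consecutive Ones.

## 1 Introduction

Let $G=(V,A)$ be the complete directed graph on $V=\{1,\dots,n\}$, $n\ge3$. The *Asymmetric Traveling Salesman (ATS) problem* asks for a cheapest Hamiltonian circuit, or *tour*, of $G$. Its subtour relaxation requires at least one unit to leave every node set $S$. For a tour, the slack of this inequality counts how often the visit of $S$ is interrupted. We ask whether the slack of a fractional solution has a similar meaning.

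The question arises from the work of Gouveia and Pesneau [13] on the precedence constrained ATS problem. Following Gouveia and Pires [14], they use variables describing the order of the nodes, with inequalities that let an outside node come between two nodes of $S$ only to the extent allowed by the slack of $S$. They determine the projection of their basic model onto the arc variables. They then add inequalities from the linear ordering problem, and observe that the projection becomes much harder to analyze.

One may take this approach to its limit, by requiring the order variables to come from a true probability distribution in which each set is interrupted with probability at most its slack. We prove that, without precedence constraints, every point of the subtour relaxation meets this requirement once the slacks are multiplied by 4. We also bound the expected *number* of interruptions, together with the length of the tour under symmetric metric costs.

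The first result is a structure theorem for cuts. The cactus of Dinitz, Karzanov and Lomonosov [8] shows that the minimum cuts of a graph are all intervals of one cyclic order. This fails for cuts within a factor $1+\varepsilon$ of the minimum, however small $\varepsilon>0$ is. The polygon representation of Benczúr [3] and Benczúr and Goemans [4] covers $\varepsilon<1/5$, but leaves some nodes off the boundary of the polygon. It is a main tool in the analysis of the subtour relaxation by Karlin, Klein and Oveis Gharan [18].

Closest to our work are two recent papers on minimum cut algorithms [9], [21]. They construct a bounded number of orders such that each cut sufficiently close to the minimum is an interval of at least one of them. As far as we know, a failure probability proportional to $\varepsilon$ has not been obtained before. Our distribution serves all values of $\varepsilon$ simultaneously, and its guarantee is positive for all $\varepsilon<1/4$. The proof uses neither the cactus nor the polygon representation.

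The second result is a guarantee for the subtour relaxation that does not follow from bounds on the integrality gap. By linear programming duality, Wolsey's bound of $3/2$ [20] gives a random tour with expected slack at most $\frac12+\frac32\sigma$ on each set of slack $\sigma$. Any gap bound greater than 1 leaves such an additive term, and we remove it.

This matters when a 0/1 matrix must be ordered so that its ones are nearly consecutive, as in physical mapping [1]. An order without gaps can be found in linear time if one exists [5]. Minimizing the number of blocks of ones is NP-hard [19] and has a $3/2$-approximation [17], but this gives no ratio for the number of gaps, which may be far smaller. We obtain what is, to our knowledge, the first constant ratio for that objective. Tours that must keep overlapping clusters consecutive were studied in [16]. We allow interruptions at a price.

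Section 2 gives the formulation and the two main theorems. Section 3 describes the rounding process and proves the first theorem, and Section 4 proves the second. Section 5 derives consequences for cuts, valid inequalities and algorithms.

Some terminology will be used throughout. We write $\delta(S,V\setminus S)$ for the set of arcs leaving $S$. The edge set of the complete undirected graph on $V$ is $E$, and $\delta(S)$ is the set of edges with exactly one end in $S$. For $y\in\mathbb R^E$ and disjoint node sets $U,U'$, let $y(U:U')$ be the total value of the edges between them. We put $d(U)=y(U:V\setminus U)$ and call $e(U)=d(U)-2$ the *excess* of $U$. A *symmetric metric* is a nonnegative symmetric cost satisfying the triangle inequality. Zero distances are allowed.

## 2 Formulation

Let $P$ be the subtour relaxation, that is, the set of solutions of

$$\sum_{j}x_{ij}=\sum_j x_{ji}=1\qquad\text{for all } i\in V,\tag{1}$$

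$$x(\delta(S,V\setminus S))\ge1\qquad\text{for all }\emptyset\ne S\subsetneq V,\tag{2}$$

$$x_{ij}\ge0\qquad\text{for all }(i,j)\in A.\tag{3}$$

The *slack* of $S$ is $\sigma_x(S)=x(\delta(S,V\setminus S))-1$. When $x$ is the incidence vector of a tour $T$, we denote the slack by $g_T(S)$ and call it the number of *gaps* of $S$. Thus $g_T(S)=0$ exactly when $S$ is an interval of the cyclic order $T$. Both quantities are unchanged by complementation, so in the proofs we assume $1\notin S$.

Let the tour start at node 1, and let $v_k^i$ indicate that $k$ is visited before $i$. The generalized disaggregated Desrochers and Laporte (GDDL) inequalities, in the form (19) of [13], are

$$v_k^i-v_k^j\le\sigma_x(S)\qquad\text{for all } k\ne1,\ S\subseteq V\setminus\{1,k\},\ i,j\in S.\tag{4}$$

For a tour, the largest left-hand side over $i,j,k$ equals 1 if $S$ has a gap and 0 otherwise. We can therefore strengthen (4) by asking for a random tour $T$ such that

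$$\Pr[g_T(S)>0]\le\sigma_x(S)\qquad\text{for all } S.\tag{5}$$

Every convex combination of tours satisfies this condition. If it holds, the mean of the precedence vector of $T$ satisfies (4) and every valid inequality of the linear ordering polytope. Our first theorem shows that (1)–(3) imply (5) up to a constant.

**Theorem 1** *For every $x\in P$ there is a random tour $T$ such that, for all $\emptyset\neq S\subsetneq V$,*

$$\Pr[g_T(S)>0]\le4\,\sigma_x(S).$$

With a larger constant, we can control the number of gaps and the cost.

**Theorem 2** *For every $x\in P$ there is a random tour $T$ such that, for all $\emptyset\neq S\subsetneq V$ and all symmetric metrics $c$,*

$$\mathbb E[g_T(S)]\le28\,\sigma_x(S)\qquad\text{and}\qquad\mathbb E[c(T)]\le4\sum_{(i,j)\in A}c_{ij}x_{ij}.$$

For rational $x$, both tours can be sampled in expected polynomial time. They may use arcs outside the support of $x$. This is unavoidable, since the support need not be Hamiltonian.

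Two examples show the limits of these results. In both we give edge values $y_{ij}$ and take $x_{ij}=x_{ji}=y_{ij}/2$.

First, take a wheel with $q\ge4$ rim nodes, with value $1-1/q$ on the rim edges and $2/q$ on the spokes. Each pair of adjacent rim nodes has slack $1/q$, and every tour gives a gap to at least one of these $q$ pairs. Thus randomization is necessary even for arbitrarily small slacks, and the dependence on the slack cannot be better than linear.

Second, take two triangles with edge values $1/2$, joined by a perfect matching with edge values 1. The three matched pairs have slack 0, and each triangle has slack $1/2$. A tour that keeps the three pairs consecutive passes between the triangles at least three times, so each triangle has a gap. Hence neither the 4 of Theorem 1 nor the 28 of Theorem 2 can be replaced by a constant smaller than 2.

## 3 Rounding the formulation

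In this section we define a random contraction process and use it to prove Theorem 1. The process belongs to the family of iterated rounding methods that preserve expectations (see [2]).

### 3.1 The contraction process

A *state* consists of a forest $F\subseteq E$ on $V$ and a vector $y\in\mathbb R^E_{\ge0}$. The node sets of the components of $F$ are called *blocks*. We require that $\{1\}$ be a block, that $y$ equal 1 on $F$ and 0 on all other edges inside blocks, and that

$$d(W)=2\qquad\text{for every block } W,\tag{6}$$

$$d(U)\ge2\qquad\text{for every union of blocks }\emptyset\ne U\ne V.\tag{7}$$

For fixed $F$, these vectors form a polytope $Q(F)$. The initial state has $F=\emptyset$ and $y_{ij}=x_{ij}+x_{ji}$. In that state, $e(S)=2\sigma_x(S)$ for all $S$.

If $U$ is a nonempty union of blocks and $W$ is a block outside $U$, then

$$d(U\cup W)=d(U)+2-2y(U:W).\tag{8}$$

In particular, by (7),

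$$y(U:W)\le d(U)/2\qquad\text{whenever } U\cup W\ne V.\tag{9}$$

The next lemma follows from a result of Boyd and Pulleyblank [6]. A short proof is given in the appendix.

**Lemma 1** *If there are at least three blocks, every extreme point of $Q(F)$ has an edge of value 1 between two blocks different from $\{1\}$.*

The process performs the following two operations, in this order, $n-2$ times.

* **Move.** Replace $y$ by a random extreme point of $Q(F)$ whose mean is $y$.
* **Join.** Add to $F$ an edge given by Lemma 1.

By (9), the joined edge is the only edge of positive value between its two blocks. By (8), the new block satisfies (6), so a join produces a state. When three blocks remain, an extreme point has exactly one edge of value 1 between each pair of them. Thus the final state has blocks $\{1\}$ and $V\setminus\{1\}$, connected by two edges of value 1.

The polytope $Q(F)$ can be separated by a minimum cut computation. A rational point of it can therefore be written as a convex combination of extreme points in polynomial time [15], which implements a move.

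### 3.2 Intact sets

Fix a nonempty set $S\subseteq V\setminus\{1\}$. In a given state, let $I$ be the union of the blocks contained in $S$, and let $O$ be the union of the blocks disjoint from $S$. Note that $1\in O$. The remaining blocks are called *mixed*. Let $h$ be their number, and put $t=y(I:O)$.

A *rounding* of $S$ is a union of $I$ with any collection of mixed blocks. We say that $S$ is *intact* if, in every state of the run, each nonempty rounding of $S$ has excess less than 1.

When $I\ne\emptyset$ and $h\le2$, equation (6) gives the following identities, where $W,W'$ denote the mixed blocks:

$$
\begin{aligned}
h=0:\quad& e(I)=t-2,\\
h=1:\quad& e(I)+e(I\cup W)=2t-2,\\
h=2:\quad& e(I\cup W)+e(I\cup W')=2t,\\
& e(I)+e(I\cup W\cup W')=2t-2y(W:W').
\end{aligned}\tag{10}
$$

All the excesses in (10) are nonnegative by (7).

**Lemma 2** *The probability that $S$ is not intact is at most $4\sigma_x(S)$.*

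*Proof.* In a state with $h\le2$, let $M$ be the union of the mixed blocks and define

$$\Psi=\begin{cases}2(t+h-2)&\text{if } I\ne\emptyset,\\ e(M)&\text{if } I=\emptyset.\end{cases}$$

Then $\Psi\ge0$, and every nonempty rounding has excess at most $\Psi$. For $I\ne\emptyset$ this follows from (10). For $I=\emptyset$, a nonempty rounding is either $M$ or a single block. Initially $\Psi=2e(S)=4\sigma_x(S)$. A move preserves $\Psi$ in expectation, since $\Psi$ is affine in $y$ for fixed $F$.

We claim that a join performed when $\Psi<1$ keeps $h\le2$ and does not increase $\Psi$.

A join never increases $t$. It increases $h$ only when it unites a block of $I$ with a block of $O$. In that case $h$ rises by 1 and $t$ falls by at least 1. Hence $t+h$ does not increase. If $I\ne\emptyset$ before the join, then $t+h<5/2$, so $h\le2$ afterwards. If $I=\emptyset$ before the join, $h$ cannot increase. This proves the first part of the claim, and also the second part when $I\ne\emptyset$ after the join.

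Suppose that $I=\emptyset$ after the join. The new set $M$ is then either a previous rounding, or a previous nonempty rounding together with one block attached to it by the joined edge. By (8), adding such a block does not increase the excess. So the new value $e(M)$ is at most the previous value of $\Psi$, and the claim holds.

Therefore $\Psi$, stopped when it first becomes at least 1, is a nonnegative supermartingale. It reaches 1 with probability at most $4\sigma_x(S)$. If it never does, $S$ is intact. ∎

### 3.3 Ordering the intact sets

The remaining step is deterministic.

**Lemma 3** *From any run of the process one can construct, in polynomial time, a cyclic order of $V$ in which every intact set is an interval.*

*Proof.* We undo the joins, starting with the last. We maintain a cyclic order of the blocks in which every nonempty rounding of every intact set is an interval. With two blocks this is immediate.

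Consider a join of $Z$ and $Z'$ into $W$, and let $y$ be the vector at that time. Let the cyclic order already constructed be $W,C_1,\dots,C_k$. Each of $Z$ and $Z'$ has total value 1 towards $C_1\cup\dots\cup C_k$. Let $r$ be the least index with

$$y(Z:C_1\cup\dots\cup C_r)\ge1/2,$$

and define $r'$ in the same way for $Z'$. Replace $W$ by its two parts, placing $Z$ next to $C_1$ if $r<r'$ and $Z'$ next to $C_1$ otherwise. This rule does not depend on any particular set $S$.

Let $U$ be a nonempty rounding of an intact set $S$ just before the join. If $U$ contains both or neither of $Z,Z'$, it is also a rounding after the join, and it remains an interval.

Otherwise $W$ is mixed, and both $U\setminus W$ and $U\cup W$ are roundings after the join. Write the two sides of the cut defined by $U$ as $Z\cup D$ and $Z'\cup D'$, where $D$ and $D'$ partition $V\setminus W$. If $D$ or $D'$ is empty, one side is a single block and there is nothing to prove. If both are nonempty, both are intervals by the induction hypothesis. So one of them is $C_1\cup\dots\cup C_i$ and the other is $C_{i+1}\cup\dots\cup C_k$, for some $i$.

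By (8), (7) and $e(U)<1$,

$$y(Z:D)=\frac{d(D)+2-d(U)}2>\frac12,\qquad\text{and likewise}\qquad y(Z':D')>\frac12 .$$

Hence $y(Z:D')<1/2$ and $y(Z':D)<1/2$. If $D$ is the initial segment, then $r\le i<r'$. If $D'$ is the initial segment, then $r'\le i<r$. In both cases the rule places $Z$ next to $D$ and $Z'$ next to $D'$, so $U$ is an interval.

In the initial state the only rounding of $S$ is $S$ itself, and the lemma follows. ∎

Theorem 1 follows from Lemmas 2 and 3.

## 4 Bounding the cost and the number of gaps

Lemma 3 says nothing about the sets that are not intact. To prove Theorem 2 we keep the same process, but build the tour while the process runs.

### 4.1 Walks on the forest

Each block $W\ne\{1\}$ carries a walk in $F$, together with a list of the nodes of $W$ that is a subsequence of this walk. The two ends of the walk are its *tips*. Initially the walk and the list consist of one node.

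Removing an edge $f$ from the tree of $W$ leaves two *sides* $L$ and $L'$. The *mass* of a side is $m(L)=y(L:V\setminus W)$, so that $m(L)+m(L')=2$. A *step* extends the walk by taking one tip across $f$, say from $L$ to $L'$. The step is *legal* if

* both tips were in $L$ and $m(L')\ge1$, or
* the tips were on different sides and $m(L)\le1/2$.

The tips play the role of two servers on a tree, as in Chrobak and Larmore [7]. Here their movements are guided by the masses.

**Lemma 4** *If an edge of value 1 leaves $W$ at node $p$, then a tip can be brought to $p$ in at most $2n$ legal steps.*

*Proof.* Root the tree of $W$ at $p$, and suppose that neither tip is at $p$. If one tip lies in the subtree rooted at the other, take the latter one step towards $p$. This is legal because the side containing $p$ has mass at least 1. Otherwise the subtrees rooted at the two tips are disjoint and avoid $p$, so their masses sum to at most 1. A tip whose subtree has mass at most $1/2$ can then step towards $p$. Each step reduces the sum of the depths of the tips. ∎

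To perform a join along an edge $pq$, bring a tip of one block to $p$ and a tip of the other to $q$. Then concatenate the two walks through $pq$, reversing them as necessary, and concatenate the lists in the same way.

In the final state, let $1p$ and $1q$ be the two edges of value 1 at node 1. Bring one tip to $p$ by Lemma 4, and then take the other along the tree path to $q$. These last steps are legal, because the side being entered contains $q$, and the side being left either contains $p$ or has mass 0. Close the walk through node 1.

Let $T$ be the tour given by node 1 followed by the final list. It is a shortcut of the closed walk.

### 4.2 The number of traversals

For $f\in F$, let $N_f$ be the number of traversals of $f$ so far. The tips of its block are on different sides of $f$ exactly when $N_f$ is odd. When $N_f$ is even, let $L_f$ be the side containing no tip. For every $f\in E$ define

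$$\varphi_f=\begin{cases}4y_f&\text{if } f\notin F,\\ N_f+3&\text{if } f\in F\text{ and }N_f\text{ is odd},\\ N_f+4m(L_f)&\text{if } f\in F\text{ and }N_f\text{ is even}.\end{cases}$$

**Lemma 5** *For fixed forest and walks, $\varphi_f$ is affine in $y$. It does not increase under legal steps or joins. Its final value is at least the number of traversals of $f$ by the closed walk.*

*Proof.* The first and last statements are clear from the definition.

Consider a legal step across $f$ from $L$ to $L'$. If $N_f$ was even, $\varphi_f$ changes from $N_f+4m(L')\ge N_f+4$ to $N_f+4$. If $N_f$ was odd, it changes from $N_f+3$ to $N_f+1+4m(L)\le N_f+3$. Steps across other edges do not affect $\varphi_f$.

Now consider the concatenation through $pq$. The edge $pq$ has $\varphi_{pq}=4$ both before and after. Let $f$ be an edge of the tree containing $p$. The side of $f$ that avoids $p$ keeps its mass, since $pq$ is the only positive edge between the two blocks. By (6), the other side keeps its mass as well. The tip at $p$ is replaced by a tip in the block of $q$, which lies on the same side of $f$. Thus $\varphi_f$ is unchanged. The same argument applies to the tree containing $q$. ∎

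It follows that the closed walk traverses an edge $ij$ at most $4(x_{ij}+x_{ji})$ times in expectation. The triangle inequality now gives the cost bound of Theorem 2.

### 4.3 The number of gaps

Fix $S\subseteq V\setminus\{1\}$ with $|S|\ge2$, since singletons have no gaps. We use the notation $I,O,h,t$ of Subsection 3.2. A state, with its walks, is *regular* if

* $S$ is not contained in one block,
* $h\le2$, and
* the walk of each mixed block crosses $\delta(S)$ exactly once.

The initial state is regular, and moves preserve regularity. A walk visits every node of its block, so it uses every edge of the tree. In a regular state, the tree of a mixed block $W$ therefore has exactly one edge in $\delta(S)$, and the sides of this edge are $W\cap S$ and $W\setminus S$. If $I=\emptyset$, there are exactly two mixed blocks $W,W'$.

In a regular state we define

$$X=e(S),\qquad Y=\begin{cases}X&\text{if } I\ne\emptyset,\\ 1-y(W\cap S:W'\cap S)&\text{if } I=\emptyset.\end{cases}$$

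Let $u$ be the total value of the edges of $\delta(S)\setminus F$ that have an end in a mixed block. Then

$$X=(t+h-2)+u.\tag{11}$$

We have $t+h-2\ge0$, by (10) if $I\ne\emptyset$ and because $h=2$ otherwise. Hence $X\ge0$. Also $Y\ge0$, by (9).

Next we show that, for each mixed block $W$ of a regular state,

$$y(O:W\setminus S)\ge1-X,\qquad\text{and}\qquad y(I:W\cap S)\ge1-X\quad\text{if } I\ne\emptyset.\tag{12}$$

Let $U$ be $O$, or $I$ if it is nonempty. If $h=1$, then $y(U:W)=d(U)-t\ge2-t$. If $h=2$ and $W'$ is the other mixed block, then (9) gives

$$y(U:W)=d(U)-t-y(U:W')\ge d(U)/2-t\ge1-t.$$

In both cases $y(U:W)\ge1-(t+h-2)$. The edges between $U$ and $W$ that belong to $\delta(S)$ have total value at most $u$. Subtracting them and using (11) gives (12).

**Lemma 6** *Suppose that a join is performed in a regular state with $X<1/2$ and $Y<1/2$. Then either $S$ becomes a consecutive part of the list of one block, or the new state is regular, $X$ is unchanged and $Y$ has not increased.*

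*Proof.* By (12) and the definition of $Y$, the sides $W\cap S$ and $W\setminus S$ of each mixed block both have mass greater than $1/2$. Each contains one tip. So none of the legal steps preparing the join crosses $\delta(S)$.

Let $pq$ be the joined edge. We distinguish three cases.

*Case 1: $pq\in\delta(S)$.* Since $u\le X<1$, neither end lies in a mixed block. Thus $pq$ connects $I$ and $O$, so $t\ge1$, and (11) gives $h\le1$. The new block is mixed and its walk crosses $\delta(S)$ once. The number of blocks meeting $S$ is unchanged. Hence the new state is regular.

*Case 2: $pq\notin\delta(S)$ and at most one of the two blocks is mixed.* Then $h$ is unchanged, and the new walk crosses $\delta(S)$ at most once. If the new block contains $S$, then $S$ is consecutive in its list. Otherwise the new state is regular.

*Case 3: $pq\notin\delta(S)$ and both blocks $W,W'$ are mixed.* Here $y(W:W')=1$. If $I$ were nonempty, the last identity of (10) would give $t\ge1$, and hence $X\ge1$. So $I=\emptyset$, and $y(W\cap S:W'\cap S)=1-Y>0$. As $pq$ is the only positive edge between the blocks, both $p$ and $q$ lie in $S$. The two walks are therefore connected at their ends in $S$, and $S$ becomes consecutive in the new list.

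It remains to consider $X$ and $Y$ when the new state is regular. A join does not change $y$, so $X$ is unchanged. If $I$ is nonempty afterwards, then $Y=X$ is unchanged. If $I$ was already empty, the sets $W\cap S$ and $W'\cap S$ are unchanged, and so is $Y$.

Finally, suppose that $I$ becomes empty in this join. One of the two mixed blocks now contains the previous set $I$. The other, say $W'$, was already mixed and is unchanged. By (12), applied before the join, the new value of $Y$ is at most $1-y(I:W'\cap S)\le X$, which is the previous value of $Y$. ∎

We now give $S$ a status, which is initially *active*. After a move, an active set with $\max\{X,Y\}\ge1/2$ becomes *abandoned*. After a join, an active set contained in one block becomes *settled*. These two changes are permanent.

By Lemma 6, the state is regular as long as $S$ is active. A settled set is consecutive in one list, and lists are only reversed and concatenated, so a settled set has no gap in $T$. Define

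$$\Gamma_S=\begin{cases}8X+6Y&\text{if } S\text{ is active},\\ 0&\text{if } S\text{ is settled},\\ \frac12\sum_{f\in\delta(S)}\varphi_f-1&\text{if } S\text{ is abandoned}.\end{cases}$$

**Lemma 7** *Initially $\Gamma_S=28\sigma_x(S)$. For fixed forest, walks and status, $\Gamma_S$ is affine in $y$. It does not increase under legal steps, joins or changes of status. At the end, $\Gamma_S\ge g_T(S)$.*

*Proof.* Initially $X=Y=2\sigma_x(S)$, which gives the first statement. The second is clear. Legal steps and joins are covered by Lemmas 5 and 6. Settling does not increase $\Gamma_S$, because $X,Y\ge0$.

When $S$ is abandoned, the state is regular, so each edge of $F\cap\delta(S)$ has been traversed exactly once. Thus $\varphi_f=4y_f$ for every $f\in\delta(S)$. The new value of $\Gamma_S$ is

$$2d(S)-1=3+2X\le8X+6Y,$$

where the inequality holds because $X+Y\ge1/2$.

At the end, $S$ lies in the block $V\setminus\{1\}$, so it is not active. If it is settled, then $g_T(S)=0$. Suppose that it is abandoned. The tour crosses $\delta(S)$ exactly $2g_T(S)+2$ times, and the closed walk crosses it at least as often. Lemma 5 then gives $\Gamma_S\ge g_T(S)$. ∎

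Since moves preserve affine functions of $y$ in expectation, Lemma 7 yields $\mathbb E[g_T(S)]\le28\sigma_x(S)$. This completes the proof of Theorem 2.

## 5 Consequences

### 5.1 Near-minimum cuts

The degree equations can be removed from the hypotheses.

**Corollary 1** *Consider an undirected graph on $n\ge3$ nodes with nonnegative edge weights and minimum cut weight $\lambda>0$. There is a random cyclic order of its nodes such that, for every $\varepsilon\ge0$, each cut of weight $(1+\varepsilon)\lambda$ is an interval with probability at least $1-4\varepsilon$. There is also a random cyclic order in which each such cut has at most $28\varepsilon$ gaps in expectation.*

*Proof.* Scale the weights $w$ so that $\lambda=2$. We use the parsimonious property of Goemans and Bertsimas [12]. It states that, for a symmetric metric $c$, the minimum of $c\cdot y$ over the vectors $y\ge0$ with all cuts of value at least 2 is attained in $Q(\emptyset)$.

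Every nonnegative combination of cut metrics is a symmetric metric. So for all multipliers $p_S\ge0$ there is $y\in Q(\emptyset)$ with

$$\sum_Sp_S\,y(\delta(S))\le\sum_Sp_S\,w(\delta(S)).$$

By the minimax theorem, a single $y\in Q(\emptyset)$ satisfies $y(\delta(S))\le w(\delta(S))$ for all $S$. Put $x_{ij}=x_{ji}=y_{ij}/2$. A cut of weight $2(1+\varepsilon)$ then has slack at most $\varepsilon$, and Theorems 1 and 2 apply. ∎

### 5.2 The strength of valid inequalities

Since $x_{ij}+x_{ji}=1-\sigma_x(\{i,j\})$, every symmetric inequality for the ATS problem can be written, using (1), in the form

$$\sum_Sp_S\,\sigma_x(S)\ge\beta\qquad\text{with all } p_S\ge0.\tag{13}$$

Comb and clique tree inequalities are usually given by such weighted families of sets. Goemans [10] measures the strength of an inequality against its whole right-hand side. Theorem 2 bounds it against the part that exceeds what the cut inequalities give term by term.

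**Corollary 2** *If (13) is valid for all tours, then $\sum_Sp_S\sigma_x(S)\ge\beta/28$ for every $x\in P$.*

*Proof.* Apply (13) to the tour of Theorem 2 and take expectations. ∎

Thus, for an objective that is a nonnegative combination of slacks, no valid relaxation of the ATS problem gives more than 28 times the subtour bound, whatever additional variables it uses.

### 5.3 Overlapping clusters and consecutive ones

When the sets of interest are given explicitly, randomization can be avoided.

**Theorem 3** *Let $c$ be a rational symmetric metric, and let $S_1,\dots,S_k$ be nonempty proper node sets, possibly overlapping, with rational penalties $p_1,\dots,p_k\ge0$. A deterministic polynomial algorithm finds a tour $T$ with*

$$c(T)+\sum_{i=1}^kp_i\,g_T(S_i)\le\min_{x\in P}\Big(4\,c\cdot x+28\sum_{i=1}^kp_i\,\sigma_x(S_i)\Big).$$

*In particular, the left-hand side is at most 28 times its minimum over all tours.*

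*Proof.* Complement the sets containing node 1, and discard the singletons. Start the construction of Section 4 from a minimizing $x$, and consider

$$\Phi=\sum_{f\in E}c_f\varphi_f+\sum_ip_i\Gamma_{S_i}.$$

During a move, $\Phi$ is affine in $y$. Replace the random move by the choice of an extreme point of $Q(F)$ minimizing $\Phi$, which can be found in polynomial time [15]. By Lemmas 5 and 7, $\Phi$ never increases. Its initial value is the right-hand side of the stated inequality, and its final value is at least the left-hand side. ∎

Now take a 0/1 matrix with nonnegative row weights. In a given order of the columns, a gap of a row is a maximal run of zeros lying between two ones. Let the columns be the nodes $2,\dots,n$, let the sets $S_i$ be the supports of the nonzero rows, and take $c=0$. Theorem 3 gives the following.

**Corollary 3** *Ordering the columns of a 0/1 matrix so as to minimize the weighted number of gaps admits a deterministic polynomial 28-approximation.*

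## 6 Conclusion

Starting from the GDDL inequalities, we have shown that the slacks of any subtour solution bound, within a constant factor, the expected numbers of gaps in a single random tour. For weighted graphs, this extends the cyclic ordering of minimum cuts to near-minimum cuts, with a failure probability of the best possible order.

Three questions remain open. The best constant in Theorem 1 lies between 2 and 4. The value 2 would give a positive probability to every cut of weight below $3/2$ times the minimum. Next, our cost bound requires a symmetric metric, and we do not know whether it extends to asymmetric ones. Finally, our tours do not take prescribed precedence constraints into account. It would be interesting to determine the best factor in Theorem 1 when the tour must respect such constraints and the fractional solution satisfies the formulations of [13].

## 7 Appendix (Proof of Lemma 1)

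Shrink each block to a node, keeping parallel edges, and let $N\ge3$ be the number of nodes. Let $y$ be an extreme point, and let $E^*$ be its support in the shrunk graph. Let $U_0$ be the set of the $N-1$ nodes other than 1, and let $E^*(U)$ be the set of support edges inside $U$.

On vectors with support in $E^*$, conditions (6) and (7) are equivalent to the degree equations at the nodes of $U_0$ together with

$$y(E^*(U))\le|U|-1\quad\text{for all }\emptyset\ne U\subseteq U_0,\qquad\text{with equality for } U=U_0.$$

These are the constraints of the spanning tree polytope on $U_0$. Let $\mathcal L$ be a maximal laminar family of tight sets with at least two nodes. It contains $U_0$. By the uncrossing lemma for that polytope [11], the incidence vectors of the sets $E^*(U)$, $U\in\mathcal L$, span those of all tight sets. Since $y$ is extreme,

$$|E^*|\le|\mathcal L|+N-1.\tag{14}$$

For $U\in\mathcal L$, call a *child* of $U$ a maximal proper subset of $U$ among the members of $\mathcal L$ and the singletons. Let $k(U)\ge2$ be the number of children. The edges of $E^*(U)$ that lie inside no child have total value $k(U)-1$.

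By (9), every edge has value at most 1. Suppose that no edge inside $U_0$ has value 1. Then each $U\in\mathcal L$ has at least $k(U)$ edges lying inside no child, and these edge sets are disjoint for different $U$.

Each singleton of $U_0$, and each member of $\mathcal L$ other than $U_0$, is a child exactly once. Therefore

$$\sum_{U\in\mathcal L}k(U)=|\mathcal L|+N-2.$$

Node 1 is incident with at least two further support edges. So $|E^*|\ge|\mathcal L|+N$, contradicting (14). ∎

## References

[1] F. Alizadeh, R. M. Karp, D. K. Weisser, and G. Zweig. Physical mapping of chromosomes using unique probes. *Journal of Computational Biology*, 2:159–184, 1995.

[2] N. Bansal. On a generalization of iterated and randomized rounding. In *Proceedings of STOC*, 2019.

[3] A. A. Benczúr. A representation of cuts within 6/5 times the edge connectivity with applications. In *Proceedings of FOCS*, 1995.

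[4] A. A. Benczúr and M. X. Goemans. Deformable polygon representation and near-mincuts. *Mathematics of Operations Research*, 33:701–717, 2008.

[5] K. S. Booth and G. S. Lueker. Testing for the consecutive ones property, interval graphs, and graph planarity using PQ-tree algorithms. *Journal of Computer and System Sciences*, 13:335–379, 1976.

[6] S. C. Boyd and W. R. Pulleyblank. Optimizing over the subtour polytope of the travelling salesman problem. *Mathematical Programming*, 49:163–187, 1991.

[7] M. Chrobak and L. L. Larmore. An optimal on-line algorithm for $k$ servers on trees. *SIAM Journal on Computing*, 20:144–148, 1991.

[8] E. A. Dinitz, A. V. Karzanov, and M. V. Lomonosov. On the structure of a family of minimal weighted cuts in a graph. In *Studies in Discrete Optimization*, pages 290–306. Nauka, 1976.

[9] I. Gholami and M. Hajiaghayi. Linear minimum cut and near-linear single-source shortest paths. arXiv:2611.34911.

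[10] M. X. Goemans. Worst-case comparison of valid inequalities for the TSP. *Mathematical Programming*, 69:335–349, 1995.

[11] M. X. Goemans. Minimum bounded degree spanning trees. In *Proceedings of FOCS*, 2006.

[12] M. X. Goemans and D. J. Bertsimas. Survivable networks, linear programming relaxations and the parsimonious property. *Mathematical Programming*, 60:145–166, 1993.

[13] L. Gouveia and P. Pesneau. On extended formulations for the precedence constrained asymmetric traveling salesman problem. *Networks*, 48(2):77–89, 2006.

[14] L. Gouveia and J. M. Pires. The asymmetric travelling salesman problem: On generalizations of disaggregated Miller-Tucker-Zemlin constraints. *Discrete Applied Mathematics*, 112:129–145, 2001.

[15] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[16] N. Guttmann-Beck, E. Knaan, and M. Stern. Approximation algorithms for not necessarily disjoint clustered TSP. *Journal of Graph Algorithms and Applications*, 22:555–575, 2018.

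[17] S. Haddadi and Z. Layouni. Consecutive block minimization is 1.5-approximable. *Information Processing Letters*, 108:132–135, 2008.

[18] A. Karlin, N. Klein, and S. Oveis Gharan. A (slightly) improved bound on the integrality gap of the subtour LP for TSP. In *Proceedings of FOCS*, 2022. arXiv:2105.10043.

[19] L. T. Kou. Polynomial complete consecutive information retrieval problems. *SIAM Journal on Computing*, 6:67–75, 1977.

[20] L. A. Wolsey. Heuristic analysis, linear programming and branch and bound. *Mathematical Programming Study*, 13:121–134, 1980.

[21] Near-minimum cuts and minimum cuts in weighted graphs: Structure and deterministic linear-time algorithms. Preprint, arXiv:2612.41440.
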